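# Fixed Batches, Quadratic Rates: Optimal Stochastic Second-Order Methods under Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study subsampled Newton methods for strongly-convex finite sums on $\mathbb R^d$ that satisfy the strong growth condition with constant $\rho$. Meng et al. (2020) proved that a constant batch size gives global linear convergence in this setting. Under the same assumptions, we show that a subsampled Newton method with one correction step converges globally and almost surely *superlinearly* for every constant batch size $b\ge\rho\ln d$. When the component Hessians are Lipschitz, a batch of size $O(\rho\ln d)$ gives local quadratic convergence. Furthermore, we determine the second-order oracle complexity of this class. For large dimension and small error, it is
$$
\Theta\Big(\rho^{4/7}\Lambda^{2/7}+\rho\ln d\,\ln\Big(1+\frac{\ln\Gamma}{\ln d}\Big)\Big),
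$$
where $\Lambda$ and $1/\Gamma$ are the normalized initial and final distances to the solution. The upper bound depends on neither the number of components nor the smoothness constant. The lower bound holds for all randomized algorithms.

## 1 Introduction

Training a model usually means minimizing an average of $n$ losses. Newton's method squares the error at every step near the solution, but each step reads all $n$ examples. Subsampled Newton methods read only a batch. Their known superlinear guarantees require either batches that keep growing (Bollapragada et al., 2019; Dvurechensky et al., 2026) or exact gradients (Na et al., 2023; Jiang et al., 2024).

For models that *interpolate* the data, all the losses share a minimizer and the gradient noise vanishes there. First-order methods then converge linearly with a fixed batch (Vaswani et al., 2019). Meng et al. (2020) proved the same for the regularized subsampled Newton method (R-SSN). However, their contraction factor is never below $1-1/(2\kappa)$, where $\kappa$ is the condition number. Their quadratic rate uses batches that tend to the full dataset. This leads us to ask whether interpolation permits Newton-like rates with a batch that never grows, and how small that batch can be.

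### 1.1 Contributions

We analyze a corrected subsampled Newton method (C-SSN). It computes the R-SSN direction from a single batch and then takes an extragradient step on that batch. In Section 3.1, we keep the assumptions of Meng et al. (2020, Theorem 1). For every batch size $b$, we prove global linear convergence with asymptotic factor at most $(1-1/\rho)^b$. For $b\ge\rho\ln d$, we prove almost sure superlinear convergence.

In Section 3.2, we assume Lipschitz component Hessians and obtain explicit global and local quadratic rates with batch size $O(\rho\ln d)$. Squaring the error thus costs $O(\rho\ln d)$ component evaluations on average. In contrast, the incremental Newton method of Rodomanov and Kropotov (2016) uses order $n$ evaluations.

Finally, in Section 4, we accelerate the global phase and prove a matching lower bound, with no logarithmic gap. The lower bound also shows that batch size $\rho\ln d$ is of the smallest order that permits quadratic convergence when $d\ge\rho^2$.

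## 2 Background

Let $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, with $n\ge2$. A batch $S$ is a uniformly random subset of $\{1,\dots,n\}$ of size $b$, and $f_S=\frac1b\sum_{i\in S}f_i$. Batches at different iterations are independent. Norms are Euclidean or spectral. We use the following assumptions.

- **(a)** $f$ is $\mu$-strongly convex, with minimizer $w^*$.
- **(b)** Each $f_i$ is convex and twice continuously differentiable, with a Lipschitz gradient.
- **(c)** The strong growth condition (SGC) holds: $\mathbb E_i\|\nabla f_i(w)\|^2\le\rho\|\nabla f(w)\|^2$ for all $w$.
- **(d)** Each $\nabla^2f_i$ is $M$-Lipschitz, with $M>0$.

Assumptions (a)–(c) are the setting of Meng et al. (2020, Theorem 1). No component needs to be strongly convex. We write $L$ for the smoothness constant of $f$, $\kappa=L/\mu$, and $\tilde L$ for the largest smoothness constant of a batch.

The SGC implies that $w^*$ minimizes every $f_S$. The variance formula for sampling without replacement gives (Meng et al., 2020, Lemma 1)
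$$
\mathbb E_S\|\nabla f_S(w)\|^2\le\rho_b\|\nabla f(w)\|^2,\qquad \rho_b=1+\frac{(\rho-1)(n-b)}{(n-1)b}.\tag{1}
$$
We write $r_k=\|w_k-w^*\|$, and $\mathbb E_k$ for the expectation given the first $k$ iterations. Convergence is R-superlinear if $r_k^{1/k}\to0$. Under (d), given a bound $D\ge r_0$ and a target distance $\epsilon$, we set
$$
\Lambda=\frac{MD}{\mu},\qquad \Gamma=\frac{\mu}{M\epsilon}.
$$
All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

## 3 Corrected Subsampled Newton Methods

At iteration $k$, draw a batch $S_k$ and let $g_k=\nabla f_{S_k}(w_k)$ and $H_k=\nabla^2f_{S_k}(w_k)$. The R-SSN direction on this batch is $s_k(\tau)=-(H_k+\tau I)^{-1}g_k$. C-SSN forms the trial point $y_k=w_k+s_k(\tau_k)$ and sets
$$
w_{k+1}=w_k-\tau_k^{-1}\nabla f_{S_k}(y_k).\tag{2}
$$
The regularization $\tau_k>0$ is chosen so that, for some $\sigma\le1/2$,
$$
\|\nabla f_{S_k}(y_k)+\tau_k(y_k-w_k)\|\le\sigma\tau_k\|y_k-w_k\|.\tag{3}
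$$
Equations (2) and (3) form the hybrid proximal extragradient step of Solodov and Svaiter (1999), applied to a random batch. For quadratic losses $w_{k+1}=y_k$, so C-SSN reduces to R-SSN with a shared batch and a unit step.

### 3.1 Global convergence

Our first theorem uses the following *backtracking rule*. Fix $\nu>0$ and set $\tau_{-1}=\nu$. At iteration $k$, try $\tau=\tau_{k-1}/2,\ \tau_{k-1},\ 2\tau_{k-1},\dots$, and accept the first value for which (3) holds with $\sigma=\min\{1/2,\tau/\nu\}$.

**Theorem 1 (Global superlinear convergence).** *Assume (a)–(c). Run C-SSN from any $w_0$ with (i) the backtracking rule for any $\nu\in(0,\tilde L]$ and (ii) a constant batch size $b$. Then $r_k$ is nonincreasing, and*
$$
\mathbb E_k[r_{k+1}^2]\le\min\Big\{1-\frac1{\frac43\rho_b+4\tilde L/\mu},\ \Big(1-\frac1\rho\Big)^b+\zeta_k\Big\}\,r_k^2,
$$
*where $\zeta_k\to0$ almost surely. Furthermore, if $b\ge\rho\ln d$, then*
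$$
\lim_{k\to\infty}\|w_k-w^*\|^{1/k}=0\quad\text{almost surely}.
$$
*The first $T$ iterations use at most $2T+\log_2(4\tilde L/\nu)$ trials.*

Appendix A contains the proof. The first entry of the minimum is a rate of the same type as that of stochastic gradient descent. The improvement lies in the second entry, whose limit does not involve $\kappa$, and in the superlinear conclusion. Neither requires a Lipschitz Hessian.

The factor $(1-1/\rho)^b$ is sharp for C-SSN. For an integer $\rho\ge2$, let a fraction $1/\rho$ of the components equal $\frac12\|w-w^*\|^2$ and let the others vanish. The iterate does not move when the whole batch vanishes, and the probability of this tends to $(1-1/\rho)^b$ as $n\to\infty$. The example also shows that the superlinear rate cannot be stated in expectation.

### 3.2 Local convergence

Under (d), we replace backtracking by a *cubic rule*, whose only parameter is $M$. Let $\lambda_k=\lambda_{\min}(H_k)$, and apply the first case that holds.

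1. If $g_k=0$, set $w_{k+1}=w_k$.
2. If $\lambda_k>0$ and $3M\|s_k(0)\|\le\lambda_k$, set $w_{k+1}=w_k+s_k(0)$.
3. Otherwise, use (2) with the positive solution of $\tau_k=M\|s_k(\tau_k)\|$.

The solution in case 3 exists and is unique because $\|s_k(\tau)\|$ is positive, continuous and decreasing. Case 2 is a Kantorovich test, and the trial point in case 3 is a cubic Newton step (Nesterov and Polyak, 2006). An iteration uses one batch Hessian and at most two batch gradients. Define
$$
b_*=\min\{n,\lceil4\rho\ln(2d)\rceil\}.
$$

**Theorem 2 (Local quadratic convergence).** *Assume (a)–(d). Run C-SSN from any $w_0$ with (i) the cubic rule and (ii) a constant batch size $b$. Then $r_k$ is nonincreasing, and*
$$
\mathbb E_k[r_{k+1}^2]\le\Big(1-\frac3{4(\rho_b+Mr_k/\mu)}\Big)r_k^2.\tag{4}
$$
*Whenever $r_k\le\mu/(20M)$, with conditional probability at least $1-de^{-b/(4\rho)}$,*
$$
r_{k+1}\le\frac{5M}{2\mu}\,r_k^2.\tag{5}
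$$
*Furthermore, if $b\ge b_*$ and $\Gamma\ge20$, the expected number of iterations until $r_k\le\epsilon$ is at most $83\Lambda+2\lceil\log_2\ln\Gamma\rceil$.*

See Appendix B for the proof. Up to absolute constants, the neighbourhood and the coefficient in (5) are those of the deterministic Newton method. Compared with Meng et al. (2020, Theorem 2), we remove the batch growth, the moment condition on the iterates and the dependence on $L$. We do require each component Hessian to be Lipschitz, whereas they require this only of the average.

The main ingredient is Lemma 3 in Appendix E. It shows that the SGC, a condition on gradients, controls the smallest eigenvalue of the batch Hessian at $w^*$ without any bound on the largest.

## 4 Optimal Complexity

A *query* $(i,w)$ returns $f_i(w)$, $\nabla f_i(w)$ and $\nabla^2f_i(w)$. An algorithm knows $n,d,\mu,\rho,M,D$ and $\epsilon$. It may choose indices and points adaptively and at random. It *solves the problem with budget $T$* if, on every instance satisfying (a)–(d) and $r_0\le D$, it makes at most $T$ queries and returns $\hat w$ with $\mathbb P(\|\hat w-w^*\|\le\epsilon)\ge3/4$. The class places no restriction on $n$ or $L$. Define
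$$
\mathcal N=\rho^{4/7}\Lambda^{2/7}+\rho\ln d\,\ln\Big(1+\frac{\ln\Gamma}{\ln d}\Big).
$$

### 4.1 Upper bound

The accelerated method has two phases. The first uses (2) with $b=1$ and $\tau_k=\rho\mu$. It finds a point $y_k$ satisfying (3) by applying an optimal deterministic method to the regularized sampled function. The second phase uses the cubic rule with batch size $b_*$.

**Theorem 3.** *Assume (a)–(d), $\rho\ge4$, $\Lambda\ge1$ and $\min\{d,\Gamma\}\ge\rho$. The two-phase method solves the problem with budget $O(\mathcal N)$.*

Appendix C specifies the phase lengths and proves the theorem, together with the following consequence of using $b_*$ in both phases.

**Corollary 1.** *Assume (a)–(d), $\Lambda\ge1$ and $\Gamma\ge20$. Then $O(\Lambda^{2/7}+\ln\ln\Gamma)$ evaluations of batches of size $b_*$ suffice to reach distance $\epsilon$ with probability at least $3/4$.*

This is the order of the optimal number of *full* second-order evaluations for deterministic methods (Arjevani et al., 2019; Kovalev and Gasnikov, 2022).

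### 4.2 Lower bound

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\rho\ge4$, $\Lambda\ge1$, $d\ge\rho^2$ and $\Gamma\ge\rho^C$. Every algorithm that solves the problem has budget*
$$
\Omega\Big(\rho\ln d\,\ln\Big(1+\frac{\ln\Gamma}{\ln d}\Big)\Big).
$$
*If also $d\ge C\Lambda^6$, its budget is $\Omega(\mathcal N)$.*

We prove this in Appendix D. As $\epsilon\to0$, the complexity is $\Theta(\rho\ln d\,\ln\ln\Gamma)$. A method that matches Newton's $O(\ln\ln\Gamma)$ iteration count must therefore make $\Omega(\rho\ln d)$ queries per iteration on average. This remains true if it stores all past Hessians and chooses its own samples.

## 5 Related Work

Roosta-Khorasani and Mahoney (2019) and Bollapragada et al. (2019) analyze subsampled Newton methods without interpolation. Dvurechensky et al. (2026) obtain a global linear rate and almost sure superlinear convergence in Hilbert space, with growing batches for the latter. Hessian averaging keeps the Hessian batch fixed but uses exact gradients (Na et al., 2023). Jiang et al. (2024) combine it with the Newton proximal extragradient framework (Monteiro and Svaiter, 2013), on which we also build. Incremental Newton methods store a model of every component, and their rates depend on $n$ (Rodomanov and Kropotov, 2016; Kovalev et al., 2019).

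Meng et al. (2020) use a shared batch in their experiments and independent batches in their analysis. For consistent least squares, a shared batch gives a sketch-and-project method, whose rate is governed by an expected projection (Gower and Richtárik, 2015). Goldshlager et al. (2026) extend this view to natural gradient methods under volume sampling. An expected projection also underlies our asymptotic factor.

Stochastic proximal point methods converge linearly under interpolation (Asi and Duchi, 2019; Patrascu, 2019; Tovmasyan et al., 2025), and we follow this literature in measuring progress by a Moreau envelope. Richtárik et al. (2024) observe that exact proximal steps converge arbitrarily fast under interpolation if every component is strongly convex. Theorems 1 and 2 use one batch Hessian per iteration and allow singular components.

Tsedenov and Kovalev (2026) and Zhang et al. (2026) give near-optimal second-order methods for convex finite sums without interpolation, where high accuracy requires order $n$ queries. Our global lower bound adapts the cubic chain of Arjevani et al. (2019) and the random rotations of Woodworth and Srebro (2016). Our local lower bound uses a random set system with no small cover, as in Alon (1990).

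## 6 Conclusion

Under the SGC, superlinear and quadratic convergence do not require a growing batch. A batch of order $\rho\ln d$ suffices, and our upper and lower complexity bounds agree up to constants in the stated regime. The saving per squaring of the error is substantial when $\rho\ln d\ll n$. Our bounds count oracle calls and assume exact linear algebra. Inexact solves and an empirical comparison with R-SSN are natural next steps.

## A Proof of Theorem 1

We use Lemmas 1–3 from Appendix E. Within an iteration we drop the index $k$ and write
$$
e=w-w^*,\quad u=y-w^*,\quad s=y-w,\quad v=\nabla f_S(y),\quad \xi=v+\tau s.
$$

**Backtracking.** Let $\omega_k$ be the maximum of $\|\nabla^2f_S(x)-\nabla^2f_S(x')\|$ over all batches $S$ and all $x,x'$ within distance $2r_k$ of $w^*$. Then $\omega_k\le\tilde L$.

Consider a trial value $\tau\ge\max\{2\omega_k,\sqrt{\nu\omega_k}\}$. Since $\nabla f_S(w^*)=0$, we have $\|He-g\|\le\omega_kr$. Therefore
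$$
\|u\|=\|(H+\tau I)^{-1}(\tau e+He-g)\|\le2r.
$$
Both $w$ and $y$ thus lie in the ball defining $\omega_k$, and
$$
\|\xi\|=\|v-g-Hs\|\le\omega_k\|s\|\le\min\{\tau/2,\tau^2/\nu\}\|s\|.
$$
So this trial passes the test. The accepted value is either the first trial or twice a rejected one, which gives
$$
\tau_k\le t_k:=\max\{\tau_{k-1}/2,\ 4\omega_k,\ 2\sqrt{\nu\omega_k}\}.
$$
The bound $t_k$ does not depend on $S_k$, and $t_k\le4\tilde L$ by induction. Iteration $k$ uses $2+\log_2(\tau_k/\tau_{k-1})$ trials. Summing gives the stated count.

**Global rate.** Lemma 1 shows that $r_k$ is nonincreasing. Lemmas 1 and 2 with $t=4\tilde L$ give the first entry of the minimum. Hence $r_k\to0$ almost surely, and continuity of the finitely many Hessians gives $\omega_k\to0$. Then $\limsup\tau_k\le\frac12\limsup\tau_k<\infty$, so $\tau_k\to0$ and $t_k\to0$.

**Asymptotic rate.** Let $\Pi_S$ be the orthogonal projection onto the kernel of $H_S^*=\nabla^2f_S(w^*)$. Let $\lambda_+$ be the smallest nonzero eigenvalue among all the $H_S^*$. Put $\sigma_k=\min\{1/2,t_k/\nu\}$.

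Lemma 1 gives $\|s\|\le2r$, so $\|\xi\|/\tau\le2\sigma_kr$. Since $w_{k+1}-w^*=u-\xi/\tau$, we get $\|u\|\le2r$. Also $\|v\|=\tau\|w_{k+1}-w_k\|\le2t_kr$. It follows that
$$
\lambda_+\|(I-\Pi_S)u\|\le\|H_S^*u\|\le\|v\|+\omega_k\|u\|\le2(t_k+\omega_k)r.
$$
By convexity, $0\le\langle v,u\rangle/\tau=\langle\xi/\tau+e-u,u\rangle$. Thus
$$
\|u\|^2\le\langle e,u\rangle+4\sigma_kr^2
\le\tfrac12\|\Pi_Se\|^2+\tfrac12\|u\|^2+\Big(\frac{2(t_k+\omega_k)}{\lambda_+}+4\sigma_k\Big)r^2.
$$
Moreover, $r_{k+1}^2\le(\|u\|+2\sigma_kr)^2\le\|u\|^2+10\sigma_kr^2$. Combining these bounds,
$$
r_{k+1}^2\le\|\Pi_{S_k}(w_k-w^*)\|^2+\zeta_kr_k^2,\qquad
\zeta_k=18\sigma_k+\frac{4(t_k+\omega_k)}{\lambda_+}.\tag{6}
$$
Here $\zeta_k$ does not depend on $S_k$ and tends to zero almost surely. Lemma 3(i) now gives the second entry of the minimum.

**Superlinear rate.** If $b\ge\rho\ln d$, Lemma 3(i) yields
$$
\mathbb P(\Pi_S\ne0)\le\mathbb E\operatorname{tr}\Pi_S\le d(1-1/\rho)^b<1.
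$$
By the strong law of large numbers, the iterations with $\Pi_{S_k}=0$ have a limiting frequency $\pi>0$. On these iterations (6) gives $r_{k+1}^2\le\zeta_kr_k^2$, and on the others $r_{k+1}\le r_k$. Almost surely, therefore, $\limsup r_k^{2/k}\le\eta^\pi$ for every $\eta\in(0,1)$. Letting $\eta\to0$ finishes the proof. ∎

## B Proof of Theorem 2

If $F$ has an $M$-Lipschitz Hessian, then
$$
\|\nabla F(y)-\nabla F(x)-\nabla^2F(x)(y-x)\|\le\tfrac M2\|y-x\|^2.\tag{7}
$$
In particular, suppose that $\nabla F(p)=0$ and $\nabla^2F(x)\succeq\lambda I\succ0$. The Newton point $y=x-\nabla^2F(x)^{-1}\nabla F(x)$ then satisfies
$$
\|y-p\|\le\frac M{2\lambda}\|x-p\|^2,\qquad\|\nabla F(y)\|\le\frac M2\|y-x\|^2.\tag{8}
$$

**Global rate.** We may assume $r_k>0$. With $\Phi$ as in Appendix E, we claim that in all three cases
$$
r_k^2-r_{k+1}^2\ge\Phi_{S_k}\big(w_k,\tfrac43Mr_k\big).\tag{9}
$$
Monotonicity and (4) then follow from $\Phi\ge0$ and Lemma 2.

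*Case 1.* The point $w_k$ minimizes $f_{S_k}$, so both sides of (9) vanish.

*Case 2.* Write $s=s_k(0)$ and $G(x)=x-H_k^{-1}\nabla f_{S_k}(x)$. For $\|x-w_k\|\le2\|s\|$, inequality (7) gives
$$
\|G(x)-w_k\|\le\|s\|+2M\|s\|^2/\lambda_k\le2\|s\|.
$$
By Brouwer's theorem, $f_{S_k}$ has a stationary point in this ball. Its Hessian there is at least $(\lambda_k-2M\|s\|)I\succ0$. By convexity, that point is the unique minimizer of $f_{S_k}$, so it equals $w^*$. Hence $r_k\le2\lambda_k/(3M)$, and (8) gives $r_{k+1}\le r_k/3$. This proves (9), because $\Phi\le\frac34r_k^2$.

*Case 3.* Inequality (7) gives (3) with $\sigma=1/2$. By Lemma 1, $\frac34\|y_k-w_k\|^2\le r_k^2$, so $\tau_k\le\frac43Mr_k$. Lemma 1 and the monotonicity of $\Phi$ give (9).

**Quadratic rate.** Call a batch *good* if $\nabla^2f_S(w^*)\succeq\frac\mu4I$. By Lemma 3(ii), this has probability at least $1-de^{-b/(4\rho)}$.

If $S_k$ is good and $r_k\le\mu/(20M)$, then $\lambda_k\ge\mu/5$. By (8), the Newton point is within $\frac{5M}{2\mu}r_k^2\le r_k/8$ of $w^*$. Consequently,
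$$
3M\|s_k(0)\|\le\tfrac{27}8Mr_k\le\mu/5\le\lambda_k.
$$
The algorithm therefore moves to the Newton point, and (5) holds.

**Iteration count.** For $b\ge b_*$, we have $\rho_b\le3/2$, and each batch is good with probability at least $1/2$. Let $x_k=Mr_k/\mu$. While $x_k>1/20$, we have $\rho_b+x_k\le31x_k$. Jensen's inequality and (4) then give $\mathbb E_kx_{k+1}\le x_k-3/248$. By optional stopping, the expected time to reach $x_k\le1/20$ is at most $83\Lambda$.

From then on, $z_k=\frac52x_k\le1/8$ never increases, and $z_{k+1}\le z_k^2$ on good batches. Thus $\lceil\log_2\ln\Gamma\rceil$ good batches give $x_k\le1/\Gamma$. Their expected waiting time is at most twice that number. ∎

## C Proof of Theorem 3

**First phase.** We analyze this phase for any batch size $b$ and target radius $R\le D$. Set $\tau_k=\tau=\rho_b\mu$. Obtain $y_k$ by applying Lemma 4, started at $w_k$, to
$$
F_k(y)=f_{S_k}(y)+\tfrac\tau2\|y-w_k\|^2.
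$$
Then (3) holds with $\sigma=1/2$. Lemmas 1 and 2 give $\mathbb E_kr_{k+1}^2\le(1-\frac3{7\rho_b})r_k^2$. With $B=\lceil7\rho_b/3\rceil$, it follows that $\mathbb Er_{jB}^2\le e^{-j}D^2$.

Run $K=B\lceil2\ln(4D/R)\rceil$ iterations. By Markov's inequality, $\mathbb P(r_K>R)\le1/16$.

Let $p_k$ minimize $F_k$. Strong convexity and (3) give $\|p_k-y_k\|\le\frac12\|y_k-w_k\|$. By Lemma 1,
$$
\|p_k-w_k\|^2\le\tfrac94\|y_k-w_k\|^2\le3(r_k^2-r_{k+1}^2).
$$
Hölder's and Jensen's inequalities therefore give
$$
\mathbb E\sum_{k=jB}^{(j+1)B-1}\|p_k-w_k\|^{2/7}\le B^{6/7}(3e^{-j}D^2)^{1/7}.
$$
Summing over $j$ and using Lemma 4, the expected number of batch evaluations is
$$
O\big(K+B^{6/7}(MD/\tau)^{2/7}\big)=O\big(\rho_b\ln(4D/R)+\rho_b^{4/7}\Lambda^{2/7}\big).\tag{10}
$$
Abort if the cost would exceed 16 times this bound. This happens with probability at most $1/16$.

Now take $b=1$, so that $\rho_b=\rho$, and $R=\max\{\epsilon,\mu/(20Md)\}$. Put $\ell=\min\{\ln\Gamma,\ln d\}\ge\ln\rho$. Then $\ln(4D/R)=O(\ln\Lambda+\ell)$, and
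$$
\ln\Lambda\le\tfrac72(\Lambda/\rho^{3/2})^{2/7}+\tfrac32\ell,\qquad
\ell\le\ln d\,\log_2\Big(1+\frac{\ln\Gamma}{\ln d}\Big).
$$
Hence (10) is $O(\mathcal N)$. If $R=\epsilon$, stop.

**Second phase.** Otherwise $\Gamma>20d$. Put $J=\lceil\log_2(1+\ln\Gamma/\ln d)\rceil$, and run the cubic rule for $32J$ iterations with batch size $b_*$. This costs $O(b_*J)=O(\mathcal N)$ queries.

The expected time to see $J$ good batches is at most $2J$, so they occur within the run with probability at least $15/16$. If the first phase succeeded, then $z=\frac{5M}{2\mu}r$ starts below $1/d$. By Appendix B, after $J$ good batches,
$$
Mr/\mu\le z\le d^{-2^J}\le1/\Gamma.
$$
The total failure probability is at most $3/16$. ∎

### C.1 Proof of Corollary 1

Run the first phase with $b=b_*$ and $R=\mu/(20M)$. Since $\rho_b\le3/2$, the bound (10) is $O(\Lambda^{2/7})$. Then run the second phase with $J=\lceil\log_2\ln\Gamma\rceil$, which suffices by Appendix B. The failure probabilities are unchanged. ∎

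## D Proof of Theorem 4

By translation and scaling, assume $w_0=0$ and $\mu=M=1$. Then $D=\Lambda$ and $\epsilon=1/\Gamma$. It suffices to construct instances of dimension at most $d$. Adding half the squared norm of the unused coordinates to every component preserves (a)–(d).

Both constructions use the same coupling. We draw a random instance and run the algorithm against a simulated oracle. At each query, this oracle reveals some random parameters, selected using only the indices queried so far. Its answer uses only revealed parameters. Given the history, the unrevealed parameters therefore have their prior law conditioned on the revealed ones.

The true and simulated runs agree until a simulated answer is wrong. We show that this happens with probability at most $1/8$, and that the simulated run succeeds with probability at most $1/2$. Some fixed instance then has success probability at most $5/8<3/4$.

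### D.1 The local term

Let $C_1$ be a large absolute constant, take $C\ge12C_1$, and set
$$
p=\min\{d,\lfloor\Gamma^{1/(4C_1)}\rfloor\},\quad m=\lfloor\rho/2\rfloor,\quad
t=\lfloor\tfrac12\log_2(p/m)\rfloor,\quad n=mt.
$$
Then $p\ge\rho^2\ge16$, $m\ge2$, $t\ge1$ and $p\ge m4^t$. Also $n\le p$ and $n=\Omega(\rho\ln p)$.

**A set system.** There are sets $A_1,\dots,A_n\subseteq\{1,\dots,p\}$ such that every coordinate lies in exactly $t$ of them, and no collection of at most $n/4$ of them covers all coordinates.

To see this, assign each coordinate independently to a uniformly random $t$-subset of the $n$ sets. A fixed collection of at most $n/4$ sets misses that coordinate with probability at least
$$
\prod_{l=0}^{t-1}\Big(1-\frac{n/4}{n-l}\Big)\ge2^{-t}.
$$
So the probability that some such collection covers everything is at most $2^n\exp(-p2^{-t})$. This is less than one because $p2^{-t}\ge m2^t\ge n$.

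Fix such a system, and let $P_i$ be the coordinate projection onto $A_i$. Then $\frac1n\sum_iP_i=I/m$.

**The instance.** Set
$$
\theta=p^{-C_1},\quad\delta_j=\theta^{4^{j-1}},\quad a_j=\delta_j^3,\quad
J=\Big\lfloor\log_4\frac{\ln\Gamma}{C_1\ln p}\Big\rfloor\ge1.
$$
Note that $\delta_{j+1}=\delta_ja_j$ and $\epsilon\le\delta_{J+1}$. Each tail sum of $(\delta_j)$ or $(a_j)$ is at most twice its first term.

Draw $u_1,\dots,u_J$ independently, with $u_j$ uniform on $[-a_j,a_j]^p$. Let $z_j=u_1+\dots+u_j$ and $z_0=0$. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Define
$$
\beta_{ij}(x)=\chi\Big(\frac{\|P_i(x-z_{j-1})\|^2}{\delta_j^2}\Big)\langle P_iu_j,x-z_{j-1}\rangle,\qquad
f_i(x)=2m\Big(\tfrac12\|P_ix\|^2-\sum_{j=1}^J\beta_{ij}(x)\Big).
$$

The second and third derivatives of $x\mapsto\chi(\|x\|^2)\langle u,x\rangle$ have operator norm at most $C_0\|u\|$, with $C_0$ independent of the dimension. By scaling, for $q=2,3$,
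$$
\sum_j\|\nabla^q\beta_{ij}\|\le C_0\sqrt p\sum_ja_j\delta_j^{1-q}\le2C_0\sqrt p\,\theta\le\frac1{6m},
$$
provided $C_1$ is large. Since $f_i$ depends only on $P_ix$, its Hessian lies between $\frac{5m}3P_i$ and $\frac{7m}3P_i$. This Hessian is also $1$-Lipschitz, and $f$ is $\frac53$-strongly convex.

We have $\|z_J-z_{j-1}\|\le2\sqrt p\,a_j<\delta_j/2$. Every cutoff therefore equals one near $z_J$, which gives $\nabla f_i(z_J)=0$. Thus $w^*=z_J$ and $\|w^*\|\le1\le D$. Finally,
$$
\mathbb E_i\|\nabla f_i(x)\|^2\le\tfrac{49}9m\|x-w^*\|^2\le\tfrac{49}{25}m\|\nabla f(x)\|^2\le\rho\|\nabla f(x)\|^2.
$$
So (a)–(d) hold.

**The simulated oracle.** On query $(i,x)$, let $j$ be the smallest index such that some entry $u_{j,c}$ with $c\in A_i$ is unrevealed. Call this a *level-$j$ query*. Reveal $P_iu_j$, and answer with the terms $\beta_{il}$ for $l>j$ removed from $f_i$. If there is no such $j$, answer exactly. Each component receives at most one query at each level.

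Suppose that $|x_c-z_{j,c}|>2\delta_{j+1}$. For every $l>j$,
$$
|x_c-z_{l-1,c}|>2\delta_{j+1}-2a_{j+1}\ge\delta_l.
$$
The removed terms then vanish near $x$, and the answer is correct. Before the query, $z_{j-1,c}$ is known and $u_{j,c}$ is uniform on $[-a_j,a_j]$. The conditional probability of a wrong answer is therefore at most $2\delta_{j+1}/a_j=2\delta_j$. Over the whole run, the probability is at most $2n\sum_j\delta_j\le4p\theta\le1/8$.

**Counting queries.** Suppose that the budget is at most $nJ/4$. Some level $j$ receives at most $n/4$ queries, so some entry $u_{j,c}$ is never revealed. Condition on the history and on all other entries. Then $w_c^*$ is uniform on an interval of length $2a_j$. The success probability is at most $\epsilon/a_j\le\delta_J\le1/2$.

The budget must therefore exceed $nJ/4$. If $p=d$, then $J=\Omega(\ln(1+\ln\Gamma/\ln d))$, which proves the first claim. If $p<d$, then $\ln p=\Omega(\ln\Gamma)$ and $nJ=\Omega(\rho\ln\Gamma)$. The claim then follows from $\ln\Gamma\ge\ln d\,\ln(1+\ln\Gamma/\ln d)$.

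### D.2 The global term

Now let $n=\lfloor\rho\rfloor$ and $N=\lfloor(\Lambda/(500n^{3/2}))^{2/7}\rfloor$. If $N=0$, then $\rho^{4/7}\Lambda^{2/7}=O(\rho)$ and Section D.1 suffices. Assume $N\ge1$.

**One chain.** Let $a=8N^3$ and $\delta=c_0/(N^2a^2)$, with $c_0$ a small absolute constant. Define $\psi$ by
$$
\psi(0)=\psi'(0)=0,\qquad\psi''(t)=2\max\{0,a-|t-a|\}.
$$
Thus $\psi=0$ on $(-\infty,0]$ and $\psi'(t)=t^2$ on $[0,a]$. Also $0\le\psi'\le2a^2$, $0\le\psi''\le2a$, and $\psi''$ is $2$-Lipschitz.

Let $v_1,\dots,v_N$ be a uniformly random orthonormal system in dimension $p=N+\lceil32nN^2/\delta^2\rceil$. Write $x_j=\langle v_j,x\rangle$, $x_0=a$ and $q(x)=\sqrt{1+\|x\|^2}$. Define
$$
h(x)=\|x\|^2+\sum_{j=1}^N\psi(\ell_j(x)),\qquad\ell_j(x)=x_{j-1}-x_j-\delta q(x).
$$
For a unit vector $u$,
$$
u^\top\nabla^2h\,u=2+\sum_j\psi''(\ell_j)\langle\nabla\ell_j,u\rangle^2-\delta\sum_j\psi'(\ell_j)\,u^\top\nabla^2q\,u.
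$$
We have $\|\nabla q\|\le1$, $\|\nabla^2q\|\le1$ and $\|\nabla^3q\|=O(1)$. Hence $\|\nabla\ell_j\|\le3$ and $\sum_j\langle\nabla\ell_j,u\rangle^2\le(2+\delta\sqrt N)^2\le9$.

The displayed expression is therefore bounded, and is at least $2-2Na^2\delta\ge1$. By the product rule, its Lipschitz constant is at most $2\cdot3\cdot9+O(\delta Na^2)\le55$. So $h$ is smooth and $1$-strongly convex, with a $55$-Lipschitz Hessian.

Let $\bar x$ be the minimizer when $\delta$ is replaced by $0$. It lies in the span of the $v_j$. Clipping each $\bar x_j$ to $[0,a]$ cannot increase the objective, so $\bar x_j\in[0,a]$. Summing the optimality conditions gives
$$
\psi'(\bar x_{j-1}-\bar x_j)=2\sum_{l\ge j}\bar x_l\le2Na.
$$
Hence $\bar x_{j-1}-\bar x_j\le4N^2$, and $\bar x_N\ge4N^3$. The bounds on $\psi'$ and $\psi''$ give $\|\nabla h(\bar x)\|=O(\delta N^{3/2}a^2)\le1$. The minimizer $x^*$ of $h$ is thus within distance one of $\bar x$, so
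$$
\langle v_N,x^*\rangle\ge3,\qquad\|x^*\|\le9N^{7/2}.
$$

**The instance.** Take independent copies $h_1,\dots,h_n$, acting on disjoint blocks $w^{(1)},\dots,w^{(n)}$. With $\gamma=55n$, set
$$
f_i(w)=n\gamma^2h_i(w^{(i)}/\gamma).
$$
Then (a), (b) and (d) hold. The component gradients are orthogonal, so the SGC holds with constant $n\le\rho$. Also $\|w^*\|\le495n^{3/2}N^{7/2}\le\Lambda$. The dimension is $np=O(n^2N^{18})=O(\Lambda^6)$, which is at most $d$ for large $C$.

**The simulated oracle.** At the $j$-th query to a block, for $j\le N$, reveal its vector $v_j$ and answer using only the first $j$ summands. Answer later queries exactly.

Write $x=w^{(i)}/\gamma$ for the query point. If $|x_l|<\delta q(x)/2$ for all $l\ge j$, the omitted summands vanish near $x$. Before the query, each such $v_l$ is uniform on the unit sphere of a subspace of dimension at least $p-N$. Chebyshev's inequality gives
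$$
\mathbb P\big(|x_l|\ge\delta q(x)/2\big)\le\frac4{\delta^2(p-N)}.
$$
A union bound over at most $nN^2$ pairs of a query and a vector bounds the probability of a wrong answer by $1/8$.

With fewer than $nN$ queries, the vector $v_N$ of some block $i$ remains unrevealed. Its conditional law is symmetric, so $\langle v_N,\hat w^{(i)}\rangle\le0$ with probability at least $1/2$. In that event, $\|\hat w-w^*\|\ge3\gamma>\epsilon$.

The budget is therefore at least $nN=\Omega(\rho^{4/7}\Lambda^{2/7})$. Together with Section D.1, this gives $\Omega(\mathcal N)$. ∎

## E Common Results

Lemmas 1–3 assume (a)–(c). For $t>0$, define
$$
\Phi_S(w,t)=\min_y\Big\{\tfrac34\|y-w\|^2+\tfrac2t\big(f_S(y)-f_S(w^*)\big)\Big\}.
$$
Since $w^*$ minimizes $f_S$, this is nonincreasing in $t$ and lies in $[0,\frac34\|w-w^*\|^2]$. The first lemma is the standard estimate of Solodov and Svaiter (1999).

**Lemma 1.** *If $y_k$ satisfies (3) with $\sigma\le1/2$ and $w_{k+1}$ is given by (2), then*
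$$
r_k^2-r_{k+1}^2\ge\tfrac34\|y_k-w_k\|^2+\tfrac2{\tau_k}\big(f_{S_k}(y_k)-f_{S_k}(w^*)\big)\ge\Phi_{S_k}(w_k,\tau_k).
$$

*Proof.* With $v=\nabla f_{S_k}(y_k)$ and $s=y_k-w_k$, expanding the square gives
$$
r_k^2-r_{k+1}^2=\tfrac2{\tau_k}\langle v,y_k-w^*\rangle+\|s\|^2-\|s+v/\tau_k\|^2.
$$
Apply convexity to the first term and (3) to the last. ∎

**Lemma 2.** *For all fixed $w$ and $t>0$,*
$$
\mathbb E_S\Phi_S(w,t)\ge\frac{\|w-w^*\|^2}{\frac43\rho_b+t/\mu}.
$$

*Proof.* Let $\beta=\frac43\rho_b$, and let $z$ minimize $f(z)+\frac t{2\beta}\|z-w\|^2$. Then $\nabla f(z)=\frac t\beta(w-z)$. Bounding $f_S$ below by its tangent at $z$ and minimizing over $y$ gives
$$
\Phi_S(w,t)\ge\tfrac2t\big(f_S(z)-f_S(w^*)+\langle\nabla f_S(z),w-z\rangle\big)-\tfrac4{3t^2}\|\nabla f_S(z)\|^2.
$$
The point $z$ does not depend on $S$. Taking expectations and using (1),
$$
\mathbb E_S\Phi_S(w,t)\ge\tfrac2t\big(f(z)-f(w^*)\big)+\tfrac1\beta\|w-z\|^2
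\ge\tfrac\mu t\|z-w^*\|^2+\tfrac1\beta\|w-z\|^2.
$$
The triangle and Cauchy–Schwarz inequalities finish the proof. ∎

**Lemma 3.** *Let $H_S^*=\nabla^2f_S(w^*)$, and let $\Pi_S$ be the orthogonal projection onto its kernel. Then*

*(i) $\mathbb E\,\Pi_S\preceq(1-1/\rho)^bI$;*

*(ii) $\mathbb P\big(\lambda_{\min}(H_S^*)<\mu/4\big)\le de^{-b/(4\rho)}$.*

*Proof.* Write $A_i=\nabla^2f_i(w^*)$ and $A=\mathbb E_iA_i\succeq\mu I$. Apply the SGC at $w^*+tx$, divide by $t^2$ and let $t\to0$. This gives $\mathbb E_iA_i^2\preceq\rho A^2$.

For any $X\succeq0$ and vectors $x,u$,
$$
x^\top X(I+X)^{-1}x\ge2x^\top Xu-u^\top(X+X^2)u.
$$
Indeed, the difference is the quadratic form of $X(I+X)^{-1}$ at $x-(I+X)u$. For $\theta>0$, take $X=\theta A_i$ and $u=(I+\rho\theta A)^{-1}x$. The expectation of the right side is at least $x^\top\theta A(I+\rho\theta A)^{-1}x$. Hence
$$
\mathbb E_i(I+\theta A_i)^{-1}\preceq\Big(1-\frac{\theta\mu}{1+\rho\theta\mu}\Big)I.\tag{11}
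$$

(i) Letting $\theta\to\infty$ gives $\mathbb E_i\Pi_{\{i\}}\preceq(1-1/\rho)I$. Draw $i_1,\dots,i_b$ independently and uniformly, and complete their distinct values at random to a set $S$ of size $b$. By symmetry, $S$ is uniform.

Since $\ker H_S^*=\bigcap_{i\in S}\ker A_i$, we have $\|\Pi_Sx\|\le\|\Pi_{\{i_b\}}\cdots\Pi_{\{i_1\}}x\|$. Taking expectations one index at a time gives $\mathbb E\|\Pi_Sx\|^2\le(1-1/\rho)^b\|x\|^2$.

(ii) Take $\theta=1/(\rho\mu)$. Since $e^{-t}\le1/(1+t)$ for $t\ge0$, inequality (11) gives $\mathbb E_ie^{-\theta A_i}\preceq(1-\frac1{2\rho})I$.

We now follow Ahlswede and Winter (2002). The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4; see Gross and Nesme, 2010, for matrices). Apply this to the convex function $X\mapsto\operatorname{tr}e^{-\theta X}$. Then apply the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ to one independent sample at a time. We obtain
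$$
\mathbb E\operatorname{tr}e^{-\theta bH_S^*}\le d\Big(1-\frac1{2\rho}\Big)^b\le de^{-b/(2\rho)}.
$$
If $\lambda_{\min}(H_S^*)<\mu/4$, the trace exceeds $e^{-b/(4\rho)}$. Markov's inequality gives (ii). ∎

The last lemma uses the following result of Kovalev and Gasnikov (2022, Theorem 5 with $p=2$); see also Carmon et al. (2022). Let $F$ be convex with an $M$-Lipschitz Hessian. Given $M$, $R$, $\eta>0$ and a point within distance $R$ of a minimizer, a deterministic method finds $x$ with $F(x)-\min F\le\eta$ in $O(1+(MR^3/\eta)^{2/7})$ second-order evaluations.

**Lemma 4.** *Let $F$ be $\tau$-strongly convex with an $M$-Lipschitz Hessian and minimizer $p$. Given $w$, $\tau$ and $M$, one can find $y$ with $\|\nabla F(y)\|\le\frac\tau2\|y-w\|$ in $O(1+(M\|p-w\|/\tau)^{2/7})$ evaluations.*

*Proof.* Put $a=\tau/M$. First test the Newton point $y$ from $w$. If $\|p-w\|\le a/2$, then (8) gives $\|y-w\|\le5a/8$, and the test succeeds. If the test fails, we therefore have $\|p-w\|>a/2$.

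If a point is within distance $R$ of $p$, the cited method with $\eta=\tau R^2/8$ returns a point within distance $R/2$. For $l=0,1,2,\dots$, start from $w$ and apply it successively with
$$
R=2^la,\ 2^{l-1}a,\ \dots,\ a/2,
$$
stopping each run at its stated budget. Then test the Newton point $y$ from the resulting point $x$. Attempt $l$ costs $O(2^{2l/7})$ evaluations.

Once $2^la\ge\|p-w\|$, we have $\|x-p\|\le a/4$. By (8), $\|y-p\|\le a/32$. Hence $\|y-x\|\le a/3\le\|y-w\|$, and
$$
\|\nabla F(y)\|\le\tau a/18\le\tfrac\tau2\|y-w\|.
$$
The test therefore succeeds at this attempt or earlier. Summing the geometric costs proves the lemma. ∎
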